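\documentclass[11pt,a4paper]{article}
\usepackage[hscale=0.8,vscale=0.75]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\al}{\alpha}

\newtheorem{Theo}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Prop}{Proposition}[section]

\title{Linear fractional stable motion: a short proof of the strong
consistency of the wavelet estimator of $\al$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ayache and Hamonier proved that the stability index $\al$ of a symmetric linear
fractional stable motion, with known self-similarity index $H>1/\al$, can be
recovered almost surely from the largest wavelet coefficient at scale $j$, as
$j\to+\infty$. We give a short proof of their theorem. The largest coefficient
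is bounded from above by a union bound, and from below by revealing the
coefficients one at a time, from left to right. No estimate of their dependence
is needed, nor any H\"older regularity of the paths. The argument uses one
vanishing moment instead of two, and gives the almost sure rate
$O(j^{-1}\log j)$.
\end{abstract}

\section{Introduction and statement of the main results}

Fix $\al\in(1,2)$ and $H\in(1/\al,1)$, and put $\beta:=H-1/\al>0$. Let
$\mathrm{Z}_\al$ be a symmetric $\al$-stable random measure on $\R$ with
Lebesgue control measure, and write $I(f):=\int_\R f(s)\,\mathrm{Z}_\al(ds)$ for
$f\in L^\al(\R)$. Linear fractional stable motion is the process
\begin{equation}\label{eq:X}
X(t):=I(f_t),\qquad f_t(s):=(t-s)_+^{\beta}-(-s)_+^{\beta},\qquad t\in\R,
\end{equation}
where $z_+:=\max\{z,0\}$. As usual, we work with its continuous modification
(see \cite{ST}). Our assumption on the analyzing wavelet is the following:
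{\em $\psi:\R\to\R$ is continuous, supported in $[0,1]$, not identically zero,
and}
\begin{equation}\label{eq:moment}
\int_0^1\psi(y)\,dy=0.
\end{equation}
For integers $j\ge 0$ and $k$, the wavelet coefficients of $X$ and their maxima
are
\begin{equation}\label{eq:d}
d_{j,k}:=2^j\int_\R X(t)\psi(2^jt-k)\,dt
=\int_0^1 X\big(2^{-j}(k+y)\big)\psi(y)\,dy,
\qquad D_j:=\max_{0\le k<2^j}|d_{j,k}|.
\end{equation}

Estimators of $H$ are studied for instance in \cite{SPT}, and joint estimators
of $H$ and $\al$, built from increments, in \cite{DI,MOP}. Here $H$ is known. In
this setting, and under the further condition $\int_0^1y\psi(y)\,dy=0$, Ayache
and Hamonier \cite[Theorem~1.1]{AH} showed that $H+j^{-1}\log_2D_j$ tends almost
surely to $1/\al$. They later extended the result to linear multifractional
stable motion \cite{AH2}. For maxima of stationary stable sequences there is
also a general limit theorem of Samorodnitsky \cite[Theorem~4.1]{Sam}, but it
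concerns convergence in distribution.

In \cite{AH}, the upper bound on $D_j$ is deduced from the H\"older regularity
of $X$, established by Takashima \cite{Tak}. The lower bound takes most of the
work. A decay estimate is proved for the kernel of $d_{j,k}$, and only one
coefficient in about $2^{j\delta}$ is kept, where $\delta>0$ is small. The
retained coefficients are split into independent main terms and remainders. The
largest main term and the largest remainder are then estimated separately, and
the second is shown to be negligible.

Our point is that the remainders need not be negligible, so that the decay
estimate, the subsampling and the study of the remainders can all be dropped.
The proof runs as follows.
\begin{itemize}
\item The $2^j$ variables $2^{j\beta}d_{j,k}$, $0\le k<2^j$, are symmetric
$\al$-stable, with a scale parameter proportional to $2^{-j/\al}$. A union bound
shows that, almost surely, for all large $j$,
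\begin{equation}\label{eq:ub}
2^{j\beta}D_j\le j.
\end{equation}
\item Each $d_{j,k}$ contains a contribution of the noise on
$(k2^{-j},(k+1)2^{-j}]$, which is independent of the rest of $d_{j,k}$ and of
all the preceding coefficients. By symmetry, this contribution reinforces the
rest at least half of the time, whatever the size of the rest. There are thus
$2^j$ successive chances to produce a large coefficient, and it follows that,
almost surely, for all large $j$,
\begin{equation}\label{eq:lb}
2^{j\beta}D_j\ge 1/j.
\end{equation}
Conditioning on the past in this way is a known device in the theory of small
deviations: Lifshits and Simon \cite[Section~3.1]{LS}, following Li and Linde
\cite{LL}, use it together with Anderson's inequality for stable
Riemann--Liouville processes. The symmetry argument is classical too; it appears
for example in the proof of \cite[Theorem~4.1]{Sam}.
\item Taking logarithms in (\ref{eq:ub}) and (\ref{eq:lb}) gives the theorem
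below. It contains Theorem~1.1 of \cite{AH}, with a weaker assumption on $\psi$
and with a rate of convergence.
\end{itemize}

\begin{Theo}\label{th:main}
For $j\ge1$, define $\widehat{\al}_j$ by
$$
\frac{1}{\widehat{\al}_j}=H+\frac{\log(D_j)}{j\log(2)}.
$$
Then $\widehat{\al}_j\to\al$ almost surely as $j\to+\infty$. More precisely,
almost surely, for all large $j$,
\begin{equation}\label{eq:rate}
\Big|\frac{1}{\widehat{\al}_j}-\frac1\al\Big|\le\frac{\log_2 j}{j}.
\end{equation}
\end{Theo}

\section{Proofs}

We use three textbook facts on stable integrals (see Chapter~3 and
Property~1.2.15 of \cite{ST}). Below, $\|\cdot\|_\al$ is the norm of
$L^\al(\R)$, and $S$ is a standard symmetric $\al$-stable random variable.
\begin{itemize}
\item[(a)] The map $I$ is linear, and $I(f)$ has the law of $\|f\|_\al S$. In
particular, if $g_n\to g$ in $L^\al(\R)$, then $I(g_n)\to I(g)$ in probability.
\item[(b)] For each $a\in\R$, the families
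$\{I(f):f=0\text{ on }(a,+\infty)\}$ and $\{I(f):f=0\text{ on }(-\infty,a]\}$
are independent.
\item[(c)] The function $t^\al\,\PR(S>t)$ has a finite positive limit as
$t\to+\infty$. Hence, by (a), there are constants $c_1,c_2>0$, depending only on
$\al$, such that for all $f\in L^\al(\R)$ and $t>0$,
\begin{equation}\label{eq:tail}
c_1\min\big\{1,\|f\|_\al^\al\,t^{-\al}\big\}\le\PR\big(I(f)>t\big)
\le c_2\|f\|_\al^\al\,t^{-\al}.
\end{equation}
\end{itemize}

\subsection{Proof of Relation (\ref{eq:ub})}

Exchanging the two integrations in (\ref{eq:X}) and (\ref{eq:d}) gives the
following representation, due to Delbeke and Abry \cite{DA} and also used in
\cite{AH}. We include its justification.

\begin{Lem}\label{lem:rep}
The function $\Phi(x):=\int_0^1(y-x)_+^\beta\,\psi(y)\,dy$ belongs to
$L^\al(\R)$ and, for all $j$ and $k$, almost surely,
\begin{equation}\label{eq:rep}
2^{j\beta}d_{j,k}=\int_\R\Phi(2^js-k)\,\mathrm{Z}_\al(ds).
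\end{equation}
\end{Lem}

\begin{proof}[Proof of Lemma~\ref{lem:rep}]
A change of variable gives $\|f_t-f_u\|_\al=|t-u|^H\|f_1\|_\al$, so
$t\mapsto f_t$ is continuous with values in $L^\al(\R)$. The Riemann sums
$$
g_n:=\frac1n\sum_{i=1}^n\psi(i/n)\,f_{2^{-j}(k+i/n)}
$$
therefore converge in $L^\al(\R)$. Their limit coincides with their pointwise
limit, which by (\ref{eq:moment}) is $2^{-j\beta}\Phi(2^j\cdot-k)$. On the other
hand, the $I(g_n)$ are Riemann sums for the second integral in (\ref{eq:d}), so
they tend almost surely to $d_{j,k}$. We conclude by (a).
\end{proof}

Since $\|\Phi(2^j\cdot-k)\|_\al^\al=2^{-j}\|\Phi\|_\al^\al$, it follows from
(\ref{eq:rep}), (\ref{eq:tail}) and symmetry that, for $j\ge1$,
$$
\PR\big(2^{j\beta}D_j>j\big)
\le\sum_{k=0}^{2^j-1}\PR\big(|2^{j\beta}d_{j,k}|>j\big)
\le 2c_2\|\Phi\|_\al^\al\,j^{-\al}.
$$
This is summable because $\al>1$, and the Borel--Cantelli lemma gives
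(\ref{eq:ub}). \hfill$\Box$

\subsection{Proof of Relation (\ref{eq:lb})}

By the Borel--Cantelli lemma again, it suffices to prove the following bound.

\begin{Prop}\label{prop:small}
There is a constant $c_3>0$ such that
$\PR\big(2^{j\beta}D_j\le1/j\big)\le e^{-c_3j}$ for all $j\ge1$.
\end{Prop}

Clearly $\Phi(x)=0$ for $x\ge1$. The only other information that we need on
$\Phi$ is that it is not identically zero on $[0,1]$.

\begin{Lem}\label{lem:b}
The number $b:=\int_0^1|\Phi(x)|^\al\,dx$ is positive.
\end{Lem}

\begin{proof}[Proof of Lemma~\ref{lem:b}]
For every integer $n\ge0$, Fubini's theorem and the substitution $x=uy$ give
$$
\int_0^1x^n\Phi(x)\,dx
=\Big(\int_0^1u^n(1-u)^\beta\,du\Big)\int_0^1y^{n}\,y^{\beta+1}\psi(y)\,dy.
$$
If $b=0$, the continuous function $y^{\beta+1}\psi(y)$ is thus orthogonal on
$[0,1]$ to all polynomials. The Weierstrass approximation theorem then forces
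$\psi\equiv0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:small}]
Fix $j\ge1$. For $0\le k\le2^j$, let $E_k$ be the event that
$|2^{j\beta}d_{j,l}|\le1/j$ for all $0\le l<k$. Thus $E_0$ is the sure event and
$E_{2^j}=\{2^{j\beta}D_j\le1/j\}$.

Let $0\le k<2^j$. As $\Phi$ vanishes on $[1,+\infty)$, Relation (\ref{eq:rep})
reads $2^{j\beta}d_{j,k}=\eta_k+\xi_k$, where
$$
\eta_k:=\int_{-\infty}^{k2^{-j}}\Phi(2^js-k)\,\mathrm{Z}_\al(ds),
\qquad
\xi_k:=\int_{k2^{-j}}^{(k+1)2^{-j}}\Phi(2^js-k)\,\mathrm{Z}_\al(ds).
$$
The variables $\eta_k,d_{j,0},\dots,d_{j,k-1}$ are all integrals of functions
which vanish on $(k2^{-j},+\infty)$. By (b), $\xi_k$ is therefore independent of
the pair $(\eta_k,\mathbf{1}_{E_k})$.

Now let $x\in\R$. The event $\{|x+\xi_k|>1/j\}$ contains $\{\xi_k>1/j\}$ if
$x\ge0$, and contains $\{\xi_k<-1/j\}$ if $x<0$. Since $\xi_k$ is symmetric, and
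its integrand has norm $(b2^{-j})^{1/\al}$, we get from (\ref{eq:tail}) that
\begin{equation}\label{eq:step}
\PR\big(|x+\xi_k|>1/j\big)\ge\PR\big(\xi_k>1/j\big)
\ge c_1\min\big\{1,\,b\,2^{-j}j^\al\big\}\ge c_3\,j2^{-j}.
\end{equation}
Here $c_3:=c_1\min\{1,b\}$ is positive by Lemma~\ref{lem:b}, and the last step
uses $j\le2^j$ and $j\le j^\al$.

Conditioning on $(\eta_k,\mathbf{1}_{E_k})$ and applying (\ref{eq:step}) with
$x=\eta_k$, we obtain
$$
\PR(E_{k+1})=\PR\big(E_k\cap\{|\eta_k+\xi_k|\le1/j\}\big)
\le\big(1-c_3\,j2^{-j}\big)\,\PR(E_k).
$$
Hence $\PR(E_{2^j})\le\big(1-c_3\,j2^{-j}\big)^{2^j}\le e^{-c_3j}$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

By (\ref{eq:ub}) and (\ref{eq:lb}), almost surely
$1/j\le2^{j\beta}D_j\le j$ for all large $j$. For such $j$ we have $D_j>0$ and
$$
\Big|\frac{1}{\widehat{\al}_j}-\frac1\al\Big|
=\frac{\big|\log_2(2^{j\beta}D_j)\big|}{j}\le\frac{\log_2j}{j},
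$$
which is (\ref{eq:rate}). Since $1/\al>0$, it follows that
$\widehat{\al}_j\to\al$ almost surely. \hfill$\Box$

\end{document}
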